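\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rrob}{\mathcal{R}_{\mathrm{rob}}}
\newcommand{\Rwc}{\mathfrak{R}_{\mathrm{rob}}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Teq}{\Theta_{\mathrm{eq}}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{train}}}
\newcommand{\Mtest}{M_{\mathrm{test}}}
\newcommand{\Mseen}{M_{\mathrm{seen}}}
\newcommand{\Cker}{C_{\mathrm{ker}}}
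\newcommand{\bstar}{\beta^{\star}}
\newcommand{\bS}{\beta^{\cS}}
\newcommand{\bseen}{\beta_{\mathrm{seen}}}
\newcommand{\babs}{\beta_{\mathrm{abs}}}
\newcommand{\Seta}{\Sigma^{\star}_{\eta}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Achievable robustness under partial identifiability:\\ a short proof with the exact abstention threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed predictor may face shifts in directions that no training environment has exposed. The training distributions then determine its robust risk only up to a set. For linear models with additive shifts, Kostin, Gnecco and Yang computed the largest risk in this set and described its minimum over all linear predictors. In this paper, we give a short, self-contained proof of their main theorem, in corrected form. We never solve for the unidentified noise covariance, and we use no Lagrange multipliers, subdifferentials or perturbation expansions. The risk formula and the general lower bound are proved as originally stated. The other two clauses, a threshold for large unseen shifts and a limit for small ones, are false as printed, as a two-dimensional example shows. Our proof gives their sharp versions: a necessary and sufficient threshold, and the exact slope of the minimax risk at zero.
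\end{abstract}

\section{Introduction}\label{sec:intro}

Guarantees under distribution shift require some link between the training and the test data. In causality-oriented robustness, this link is a mechanism that stays fixed while the environment perturbs the covariates. Anchor regression \cite{anchor} and its extension DRIG \cite{drig} exploit it to minimize the \emph{robust risk}, the largest risk over a bounded family of test shifts, provided that these shifts point in directions already seen in training.

Once new directions are allowed, two mechanisms can agree on every training environment and still assign different robust risks to the same predictor. Kostin, Gnecco and Yang \cite{kgy} therefore take a second supremum, over all mechanisms that fit the training distributions, and call the result the \emph{worst-case robust risk}. Their main theorem \cite[Theorem 3.1]{kgy} evaluates it in a linear model, bounds its minimum from below, and identifies two regimes. Under strong unseen shifts, the best predictor \emph{abstains}: it puts no weight on the unseen directions. Under weak ones, it is optimal to first order to guard against the seen shifts alone.

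The argument in \cite{kgy}, which is the only earlier one we know of, begins by computing the noise covariance of every compatible mechanism. It then uses a Lagrangian for the supremum, a subdifferential for the first regime, and an auxiliary linearized problem for the second. The final risk formula, however, contains no unidentified covariance. This suggests the following question:

\begin{center}
\emph{Can the best achievable robustness be read off from the prediction residual,\\ without solving for the compatible mechanisms?}
\end{center}

We show that it can. A shift adds an independent term to the residual, and this one fact both describes the compatible mechanisms and reduces the supremum over them to the triangle inequality. Each of the two regimes then follows from a single displayed relation.

We stress that the theorem cannot be proved verbatim, because its threshold and its limit are incorrect as printed. We prove the remaining clauses unchanged and replace these two by exact statements, under the same hypotheses. Section~\ref{sec:setting} recalls the setting. Section~\ref{sec:results} states the theorem and compares it with the printed version. The complete proof is in Appendix~\ref{app:proofs} and relies on no outside result.

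\section{Setting}\label{sec:setting}

In this section, we recall the model and the definitions of \cite{kgy}. We write $\|\cdot\|$ for the Euclidean norm, and $\|u\|_M^2\coloneqq u^\top Mu$ for a positive semidefinite matrix $M$.

\subsection{Data distribution and additive shifts}

\textbf{Data generating process.} A parameter $\theta=(b,\Sigma)\in\Theta$ consists of a coefficient $b\in\R^d$ and a positive definite $(d+1)\times(d+1)$ matrix $\Sigma$. Together with a square-integrable random shift $A\in\R^d$, it generates
\begin{equation}\label{eq:dgp}
X=A+\eta,\qquad Y=b^\top X+\xi .
\end{equation}
The noise $(\eta,\xi)$ is centered, has covariance $\Sigma$, and is independent of $A$. Its two components may be correlated, which models hidden confounding. We denote the law of $(X,Y)$ by $\PP_{\theta,A}$; only its first two moments will matter. The true parameter is $\theta^\star=(\bstar,\Sigma^\star)\in\Theta$, and $\Seta\succ0$ is the true covariance of $\eta$.

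\textbf{Training environments.} There are finitely many training shifts $A_e$, $e\in\Etr$, including a reference shift $A_0=0$. We write $(X_0,Y_0)\sim\PP_0\coloneqq\PP_{\theta^\star,0}$ for the reference data. The seen directions form the space $\cS\coloneqq\range\sum_{e}\E[A_eA_e^\top]$, so that
\begin{equation}\label{eq:Sperp}
\cS^\perp=\{\alpha\in\R^d:\ \alpha^\top A_e=0\text{ a.s.\ for all }e\in\Etr\}.
\end{equation}

\subsection{The robust risk}

The risk of a predictor $\beta\in\R^d$ is $\Risk(\beta;\PP)\coloneqq\E_{\PP}[(Y-\beta^\top X)^2]$. Given a bound $\Mtest\succeq0$ on the test shift, its robust risk is
\[
\Rrob(\beta;\theta,\Mtest)\coloneqq\sup\big\{\Risk(\beta;\PP_{\theta,A}):\ \E[AA^\top]\preceq\Mtest\big\}.
\]

\subsection{Partially identifiable robustness}

\begin{definition}[Observational equivalence]
The set $\Teq$ consists of those $\theta\in\Theta$ for which $\PP_{\theta,A_e}$ and $\PP_{\theta^\star,A_e}$ have the same first and second moments for every $e\in\Etr$.
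\end{definition}

\begin{definition}[Worst-case robust risk and minimax risk]
We set
\[
\Rwc(\beta)\coloneqq\sup_{\theta\in\Teq}\Rrob(\beta;\theta,\Mtest),
\qquad
\MM\coloneqq\inf_{\beta\in\R^d}\Rwc(\beta).
\]
\end{definition}

\section{Theoretical results for the linear setting}\label{sec:results}

We first state the theorem and explain why it holds. We then go through its differences from the printed version.

\subsection{Minimax robustness results}

The two assumptions are those of \cite{kgy}.

\begin{assumption}[Seen and unseen test shifts]\label{as:shift}
We have $\Mtest=\gamma\Mseen+\gamma'RR^\top$ with $\gamma,\gamma'\ge0$. Here $\Mseen\succeq0$ has range in $\cS$, and the columns of $R$ are orthonormal vectors in $\cS^\perp$.\footnote{The case without unseen directions, written $R=0$ in \cite{kgy}, is to be read as $\gamma'=0$. Equation~\eqref{eq:fixed} below then gives $\Rwc=Q$ at once.}
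\end{assumption}

\begin{assumption}[Bounded coefficient]\label{as:ball}
For some $C>0$, the parameter space is $\Theta=\{(b,\Sigma):\|b\|\le C,\ \Sigma\succ0\}$.\footnote{That $\Theta$ carries no further restriction is implicit in \cite{kgy}, where the proof maximizes over the whole ball.}
\end{assumption}

Let $\bS$ be the orthogonal projection of $\bstar$ onto $\cS$, and let $\Cker\coloneqq(C^2-\|\bS\|^2)^{1/2}$. The following proposition contains all that we need to know about the model.

\begin{proposition}[Cost of a shift and compatible coefficients]\label{prop:residual}
Let Assumption~\ref{as:ball} hold.
\begin{enumerate}[(a)]
\item For every parameter $\theta=(b,\Sigma)$, shift $A$ and predictor $\beta$,
\begin{equation}\label{eq:split}
\Risk(\beta;\PP_{\theta,A})=\Risk(\beta;\PP_{\theta,0})+\E\big[((b-\beta)^\top A)^2\big].
\end{equation}
\item The coefficients that occur in $\Teq$ are exactly the vectors $\bS+\alpha$ with $\alpha\in\cS^\perp$ and $\|\alpha\|\le\Cker$.
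\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:residual} in Appendix~\ref{app:prop}. On $\Teq$, the first term on the right of \eqref{eq:split} is the observed quantity $\Risk(\beta;\PP_0)$, and the second does not involve $\Sigma$. This is why the noise covariances need not be computed.

Let $\theta^{\cS}$ be the member of $\Teq$ with coefficient $\bS$. The covariance between its two noise components is $v\coloneqq\E[X_0(Y_0-X_0^\top\bS)]$.\footnote{This is the vector $\Sigma^{\cS}_{\eta,\xi}$ of \cite[Appendix F.1]{kgy}. The expression for $\theta^{\cS}$ in the main text of \cite{kgy} has $\bS$ in place of $\bstar-\bS$ in the covariance entries. The two expressions agree in Example~\ref{ex:counter}.} With $H\coloneqq\Seta+\gamma\Mseen\succ0$, define
\begin{equation}\label{eq:Q}
Q(\beta)\coloneqq\Risk(\beta;\PP_0)+\gamma\|\beta-\bS\|_{\Mseen}^2
=\Risk(\bS;\PP_0)-2v^\top(\beta-\bS)+\|\beta-\bS\|_H^2 .
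\end{equation}
The two regimes are governed by the free and the abstaining minimizer of this quadratic,
\[
\bseen\coloneqq\argmin_{\beta\in\R^d}Q(\beta)=\bS+H^{-1}v,
\qquad
\babs\coloneqq\argmin_{R^\top\beta=0}Q(\beta).
\]
Finally, let $g\coloneqq v-H(\babs-\bS)$, and let $\kappa$ be the condition number of $\Seta$. None of these objects depends on $\gamma'$. We write $\MM(\gamma')$ for the minimax risk as a function of $\gamma'$ alone.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:shift} and~\ref{as:ball} hold.
\begin{enumerate}[(a)]
\item For all $\beta\in\R^d$, we have $Q(\beta)=\Rrob(\beta;\theta^{\cS},\gamma\Mseen)$ and
\begin{equation}\label{eq:formula}
\Rwc(\beta)=\gamma'(\Cker+\|R^\top\beta\|)^2+\gamma\|\beta-\bS\|_{\Mseen}^2+\Risk(\beta;\PP_0).
\end{equation}
\item The equality
\begin{equation}\label{eq:large}
\MM(\gamma')=\gamma'\Cker^2+\min_{R^\top\beta=0}Q(\beta)
\end{equation}
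holds if and only if $\gamma'\Cker\ge\|g\|$. In that case, $\babs$ is the unique minimizer of $\Rwc$. Moreover, for every $\gamma$,
\begin{equation}\label{eq:gbound}
\|g\|\le\|RR^\top v\|+\kappa\|(I-RR^\top)v\|\le(\kappa+1)\|v\|.
\end{equation}
\item For all $\gamma'\ge0$, we have $\MM(\gamma')\ge\gamma'\Cker^2+\min_{\beta\in\R^d}Q(\beta)$. For small unseen shifts,
\begin{equation}\label{eq:small}
\lim_{\gamma'\downarrow0}\frac{\MM(\gamma')-\MM(0)}{\gamma'}=\big(\Cker+\|RR^\top H^{-1}v\|\big)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:thm}. Part~(a) holds because the hardest compatible coefficient points away from $\beta$ in the unseen directions. For part~(b), consider a small step away from $\babs$ whose unseen component has length $s$. To first order, it lowers $Q$ by at most $2s\|g\|$ and raises the first term of \eqref{eq:formula} by $2s\gamma'\Cker$. The threshold is where gain and cost balance. Part~(c) uses only that the best predictor is no worse than $\bseen$.

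\subsection{Comparison with the printed statement}\label{sec:printed}

Formula \eqref{eq:formula} and the lower bound in part~(c) are as in \cite[Theorem 3.1]{kgy}. The other two clauses differ.

\textbf{The threshold.} In \cite{kgy}, equality \eqref{eq:large} is asserted for
\[
\gamma'\ge\gamma'_{\mathrm{th}}\coloneqq(\kappa+1)\|RR^\top v\|/\Cker .
\]
Part~(b) is an equivalence, so it contains this assertion in every instance where the assertion is true. By \eqref{eq:gbound}, these include all instances with $\|(I-RR^\top)v\|\le\|RR^\top v\|$. Also by \eqref{eq:gbound}, the assertion becomes true in general once $RR^\top$ is deleted from $\gamma'_{\mathrm{th}}$.

\textbf{The limit.} In \cite{kgy}, the quotient $\MM(\gamma')/\gamma'$ is said to tend to $(\Cker+\|RR^\top(\Seta)^{-1}v\|)^2$. This quotient always diverges, since $\Sigma^\star\succ0$ gives $\MM(\gamma')\ge\min_\beta\Risk(\beta;\PP_0)>0$. One has to subtract $\MM(0)$. The printed constant is then the case $\gamma=0$ of \eqref{eq:small}. For general $\gamma$, the matrix $\Seta$ must be replaced by $H$, as it already is in \cite[Corollary 3.2]{kgy}.

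One example shows that all of these changes are needed.

\begin{example}\label{ex:counter}
Take $d=2$, $\bstar=0$ and $C=\gamma=1$, with the single nonzero training shift $A_1=(1,0)^\top$. Let
\[
\Sigma^\star=\begin{pmatrix}2&1&1\\1&2&0\\1&0&1\end{pmatrix}\succ0,
\qquad
\Mseen=\begin{pmatrix}1&0\\0&0\end{pmatrix},
\qquad
R=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then $\Cker=1$ and $v=(1,0)^\top$, so $\gamma'_{\mathrm{th}}=0$. For $\beta=(x,y)^\top$, formula \eqref{eq:formula} reads
\[
\Rwc(\beta)=1-2x+3x^2+2xy+2y^2+\gamma'(1+|y|)^2 .
\]
The best $x$ is $(1-y)/3$, which leaves $\frac23+\frac23y+\frac53y^2+\gamma'(1+|y|)^2$. Minimizing over $y$ gives
\[
\MM(\gamma')=\frac23+\gamma'-\frac{\max\{1/3-\gamma',\,0\}^2}{5/3+\gamma'} .
\]
The right side of \eqref{eq:large} is $\frac23+\gamma'$. Hence \eqref{eq:large} fails for all $\gamma'<\frac13=\|g\|$, although $\gamma'_{\mathrm{th}}=0$. Furthermore, $\MM(0)=\frac35$ and the slope at zero is $\frac{36}{25}$, whereas the printed constant is $\frac{16}{9}$.
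\end{example}

In the reference environment of this example, the unseen covariate is uncorrelated with the target. It is still useful, because it cancels noise in the seen covariate. No threshold proportional to $\|RR^\top v\|$ can account for this effect.

The qualitative conclusions of \cite{kgy} are unaffected. If $\Cker>0$, the minimax risk grows linearly in $\gamma'$ and the best predictor eventually abstains. The predictor $\bseen$, which is anchor regression or DRIG for the corresponding choice of $\Mseen$, is optimal to first order as $\gamma'\downarrow0$.

\section{Conclusion and future directions}

We have derived the worst-case robust risk of the linear additive shift model from a decomposition of the residual, and its two regimes from one identity and one comparison. The same steps locate the onset of abstention exactly.

Proposition~\ref{prop:residual} does not use the structure of $\Mtest$. For an arbitrary bound, the supremum over $\Teq$ is therefore still the problem of finding the point of a ball farthest from $\beta$, now in the seminorm $\|\cdot\|_{\Mtest}$. The triangle inequality need no longer be tight there. It would be interesting to know what takes the place of abstention when $\Mtest$ couples seen and unseen directions.

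\begin{thebibliography}{99}

\bibitem{anchor}
Dominik Rothenh\"ausler, Nicolai Meinshausen, Peter B\"uhlmann, and Jonas Peters.
Anchor regression: Heterogeneous data meet causality.
\emph{Journal of the Royal Statistical Society Series B}, 83(2):215--246, 2021.

\bibitem{drig}
Xinwei Shen, Peter B\"uhlmann, and Armeen Taeb.
Causality-oriented robustness: exploiting general noise interventions.
arXiv:2307.10299, 2023.

\bibitem{kgy}
Julia Kostin, Nicola Gnecco, and Fanny Yang.
Achievable distributional robustness when the robust risk is only partially identified.
arXiv:2502.02710, 2025. Conference version in \emph{Advances in Neural Information Processing Systems}, 2024. All statements and numbers quoted here refer to the arXiv text.

\bibitem{icp}
Jonas Peters, Peter B\"uhlmann, and Nicolai Meinshausen.
Causal inference by using invariant prediction: identification and confidence intervals.
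\emph{Journal of the Royal Statistical Society Series B}, 78(5):947--1012, 2016.

\bibitem{rex}
David Krueger, Ethan Caballero, Joern-Henrik Jacobsen, Amy Zhang, Jonathan Binas, Dinghuai Zhang, Remi Le~Priol, and Aaron Courville.
Out-of-distribution generalization via risk extrapolation (REx).
In \emph{International Conference on Machine Learning}, 2021.

\bibitem{christiansen}
Rune Christiansen, Niklas Pfister, Martin Emil Jakobsen, Nicola Gnecco, and Jonas Peters.
A causal framework for distribution generalization.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 44(10):6614--6630, 2021.

\bibitem{elghaoui}
Laurent El~Ghaoui and Herv\'e Lebret.
Robust solutions to least-squares problems with uncertain data.
\emph{SIAM Journal on Matrix Analysis and Applications}, 18(4):1035--1064, 1997.

\bibitem{xu}
Huan Xu, Constantine Caramanis, and Shie Mannor.
Robust regression and Lasso.
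arXiv:0811.1790, 2008.

\bibitem{yuanlin}
Ming Yuan and Yi Lin.
Model selection and estimation in regression with grouped variables.
\emph{Journal of the Royal Statistical Society Series B}, 68(1):49--67, 2006.

\bibitem{xing}
Yue Xing, Ruizhi Zhang, and Guang Cheng.
Adversarially robust estimate and risk analysis in linear regression.
arXiv:2012.10278, 2020.

\bibitem{ribeiro}
Ant\^onio H. Ribeiro, Dave Zachariah, Francis Bach, and Thomas B. Sch\"on.
Regularization properties of adversarially-trained linear regression.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{danskin}
John M. Danskin.
The theory of max-min, with applications.
\emph{SIAM Journal on Applied Mathematics}, 14(4):641--664, 1966.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}
Appendix~\ref{app:related} traces the origin of each step, and Appendix~\ref{app:proofs} contains the proofs.

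\section{Extended related work}\label{app:related}

\textbf{\textit{The original argument.}} The framework, formula \eqref{eq:formula}, the description of the compatible coefficients and the two regimes are due to Kostin, Gnecco and Yang \cite{kgy}. Table~\ref{tab:compare} sets their route beside ours. Their subdifferential computation reaches a valid sufficient condition for abstention, which in our notation is $\gamma'\Cker\ge2\|g\|$. The incorrect threshold enters in the next step, through a bound on the gradient that is stated without derivation.

\begin{table}[h]
\centering
\small
\caption{The steps of the two arguments.}\label{tab:compare}
\vspace{3pt}
\begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.30\textwidth}@{}}
\toprule
Step & In \cite[Appendices F.1 and F.2]{kgy} & In this paper\\
\midrule
Compatible models & Solve the moment equations for all covariance blocks, reparametrize, and substitute into the risk & The decomposition \eqref{eq:split}; no block is solved for\\
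\addlinespace
Hardest model & Complete $R$ to a basis of $\cS^\perp$ and compare the stationary points of a Lagrangian & Triangle inequality\\
\addlinespace
Large $\gamma'$ & Closed form of $\babs$, subdifferential and KKT conditions; sufficiency only & The identity \eqref{eq:identity}, which also gives necessity\\
\addlinespace
Small $\gamma'$ & Linearize the norm, solve the auxiliary problem, and expand its solution in $\gamma'$ & The comparison \eqref{eq:compare}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{\textit{Invariance and identification.}} Splitting a shifted risk as in \eqref{eq:split} is the computation behind the guarantee for anchor regression \cite{anchor}. The use of invariant residuals or risks to constrain a causal coefficient comes from \cite{icp,rex}. Absorbing a change of coefficient into confounded noise is a standard way to show non-identifiability; see \cite{christiansen} for related impossibility results.

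\textbf{\textit{Robust and penalized regression.}} Evaluating a worst case over a ball by the triangle inequality is familiar from robust least squares \cite{elghaoui,xu}. The criterion $\gamma'\Cker\ge\|g\|$ has the form of the condition under which the group lasso sets a block to zero \cite{yuanlin}, and similar thresholds are known in adversarial linear regression \cite{xing,ribeiro}. The comparison \eqref{eq:compare} is the usual device for proving envelope theorems \cite{danskin}. We claim none of these tools as new. Our contribution is to show that they suffice, in elementary form, for the whole theorem, and to determine its correct statement.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:residual}}\label{app:prop}

By \eqref{eq:dgp}, the residual is
\[
Y-\beta^\top X=\big[(b-\beta)^\top\eta+\xi\big]+(b-\beta)^\top A .
\]
The bracket is the residual without a shift. It is centered and independent of $A$, which gives (a).

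For (b), let $\theta=(b,\Sigma)\in\Teq$. Under $\theta^\star$, the predictor $\bstar$ has the same risk in all training environments. Risks depend only on second moments, so this is also true under $\theta$. By \eqref{eq:split} and \eqref{eq:Sperp}, it follows that $b-\bstar\in\cS^\perp$.

Conversely, let $b-\bstar\in\cS^\perp$ and $\|b\|\le C$. In the true model, replace $\bstar$ by $b$ and $\xi$ by $\xi+(\bstar-b)^\top\eta$. The new noise is an invertible linear image of the old one, so it is still centered, nondegenerate and independent of the shifts. In environment $e$, the covariates are unchanged and the target changes by $(b-\bstar)^\top A_e=0$ a.s. Hence $b$ occurs in $\Teq$.

The coefficients in $\Teq$ are thus the vectors $\bS+\alpha$ with $\alpha\in\cS^\perp$ and $\|\bS\|^2+\|\alpha\|^2\le C^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We take the three parts in order and abbreviate $p(\beta)\coloneqq(\Cker+\|R^\top\beta\|)^2$.

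\paragraph{The worst-case robust risk.}
Let $\theta\in\Teq$ have coefficient $b=\bS+\alpha$. Over the test shifts, the last term of \eqref{eq:split} has maximum $\|b-\beta\|^2_{\Mtest}$, attained by $A\sim\mathcal N(0,\Mtest)$. Since $\Mseen\alpha=0$ and $R^\top\bS=0$, we get
\begin{equation}\label{eq:fixed}
\Rrob(\beta;\theta,\Mtest)=Q(\beta)+\gamma'\|R^\top\alpha-R^\top\beta\|^2 .
\end{equation}
Setting $\gamma'=0$ shows that $Q=\Rrob(\,\cdot\,;\theta^{\cS},\gamma\Mseen)$. By the triangle inequality, the norm in \eqref{eq:fixed} is at most $\Cker+\|R^\top\beta\|$. Equality holds for $\alpha=-\Cker Rw$, where $w$ is a unit vector with $R^\top\beta=\|R^\top\beta\|w$, and Proposition~\ref{prop:residual}(b) allows this $\alpha$. Therefore $\Rwc=Q+\gamma'p$, which is (a).

\paragraph{Large unseen shifts.}
The right side of \eqref{eq:large} equals $\Rwc(\babs)$, so we must decide when $\babs$ is optimal. By \eqref{eq:Q}, we have $Q(\babs+h)=Q(\babs)-2g^\top h+\|h\|_H^2$ for all $h\in\R^d$. As $\babs$ minimizes $Q$ on $\ker R^\top$, the vector $g$ is orthogonal to $\ker R^\top$. Thus $g=RR^\top g$ and $\|R^\top g\|=\|g\|$. Adding $\gamma'p$ gives the identity
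\begin{equation}\label{eq:identity}
\Rwc(\babs+h)-\Rwc(\babs)=2\big(\gamma'\Cker\|R^\top h\|-g^\top h\big)+\|h\|^2_{H+\gamma'RR^\top}.
\end{equation}
If $\gamma'\Cker\ge\|g\|$, this is positive for all $h\ne0$, because $g^\top h\le\|g\|\,\|R^\top h\|$. If $\gamma'\Cker<\|g\|$, then at $h=sg$ it equals $2s\|g\|(\gamma'\Cker-\|g\|)+O(s^2)$, which is negative for small $s>0$.

To bound $g$, write $g=v-Hu$ with $u\coloneqq\babs-\bS\in\ker R^\top$. From $g^\top u=0$, we get
\[
\lambda_{\min}(\Seta)\|u\|^2\le u^\top Hu=v^\top u\le\|(I-RR^\top)v\|\,\|u\| .
\]
Since $R^\top H=R^\top\Seta$, we also have $\|g\|=\|R^\top g\|\le\|RR^\top v\|+\lambda_{\max}(\Seta)\|u\|$. Together, these give \eqref{eq:gbound} and complete (b).

\paragraph{The lower bound and small unseen shifts.}
The lower bound holds because $p\ge\Cker^2$. For the limit, let $\beta_{\gamma'}$ minimize the continuous and coercive function $Q+\gamma'p$. Since $Q(\beta)=\MM(0)+\|\beta-\bseen\|_H^2$, comparing $\beta_{\gamma'}$ with $\bseen$ gives
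\begin{equation}\label{eq:compare}
\MM(\gamma')-\MM(0)=\|\beta_{\gamma'}-\bseen\|_H^2+\gamma'p(\beta_{\gamma'})\le\gamma'p(\bseen).
\end{equation}
Hence $\beta_{\gamma'}\to\bseen$ as $\gamma'\downarrow0$, and the quotient in \eqref{eq:small} lies between $p(\beta_{\gamma'})$ and $p(\bseen)$. By continuity, it tends to $p(\bseen)=(\Cker+\|RR^\top H^{-1}v\|)^2$. This proves (c). \qed

\end{document}
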